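# A redesign generating peaking-free predefined-time differentiators with bounded time-varying gains

Claude

*Autonomous unpublished manuscript*

## Abstract

A predefined-time differentiator recovers the first $n$ derivatives of a signal exactly before a deadline $T_c$, given a bound $L$ on the $(n+1)$-th derivative. In the usual designs, the transient error can exceed the initial error by an unbounded factor. We show that this peaking can be removed with bounded time-varying gains and no additional states. For every order, deadline and $\varepsilon>0$, we redesign Levant's differentiator so that, without noise, the error vanishes by $T_c$ and satisfies $\|\mathbf e(t)\|\le(1+\varepsilon)\|\mathbf e(0)\|$ for every initial error. More precisely, each error component stays within $\varepsilon\|\mathbf e(0)\|$ of the interval between zero and its initial value. The estimate refers to the starting time $t=0$, and it persists under bounded noise up to a term that vanishes with the noise. For $L>0$, the accuracy after $T_c$ is optimal up to a constant factor. The gains switch infinitely often as $t\to0^+$, and some irregularity is necessary: if $L>0$ and the correction functions have finite one-sided limits as the output error and the time tend to zero, then no bound $\|\mathbf e(t)\|\le A\|\mathbf e(0)\|$ holds.

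## 1. Introduction

Levant's differentiator [2] reconstructs the first $n$ derivatives of a signal in finite time when a bound on the $(n+1)$-th derivative is known. Applications with a deadline need an *Upper Bound of the Settling Time* (*UBST*) that the user chooses and that holds for all initial errors. Fast convergence is usually paid for by *peaking* [12]: the error becomes very large before it vanishes. This paper asks whether that price has to be paid.

One line of work obtains a uniform *UBST* with autonomous superlinear corrections, for first order in [5, 6] and for arbitrary order in [7, 8]. Another uses *Time-Varying Gains* (*TVG*) that increase towards the deadline [9, 10]. Aldana-López, Seeber, Gómez-Gutiérrez, Angulo and Defoort [1] gave a general redesign of the second kind. It assigns any *UBST* at any order. If the base differentiator has a known finite *UBST*, its gain is bounded and the error is uniformly Lyapunov stable. Reducing the transient error is one of the aims of [1], and simulations there show a reduction. Nevertheless, for $L>0$ the ratio of peak error to initial error is unbounded for the designs in [2, 5, 8] and for the redesigns of all bases tabulated in [1]; see Proposition 1.

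Peaking has been addressed in other settings. Chitour [13] avoids unbounded overshoot with linear time-varying gains, but such differentiators are not exact for $L>0$. Astolfi et al. [14] use additional states and saturations chosen from bounds on the estimated state. Seeber and Haimovich [11] recently constructed differentiators of arbitrary order that are exact at every $t>0$ and have optimal worst-case accuracy among exact differentiators. Those are operators on the record of past measurements, whereas the algorithms considered here and in [1] store only the $n+1$ estimates.

We add a peak bound to the conclusion of the main theorem of [1], within the same class of algorithms. For every $n$, $L$, $T_c$ and $\varepsilon$, we obtain exactness by $T_c$, bounded *TVG* and uniform Lyapunov stability, together with the global noise-free estimate $\|\mathbf e(t)\|\le(1+\varepsilon)\|\mathbf e(0)\|$. Thus the infimum of the achievable peak factors is $1$ for every deadline. The only base needed is Levant's differentiator. We also bound the effect of noise during and after the transient. Unlike [1], we do not make the *UBST* tight, and our gains have switching times that accumulate at $t=0$.

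The construction corrects one derivative after another, an idea familiar from step-by-step sliding mode observers [15]. The directions of correction come from Newton's interpolation formula. The main difficulty is to carry this out with bounded gains for arbitrarily small and arbitrarily large errors at once.

Section 2 states the problem and the results. Section 3 gives examples and comparisons, and Section 4 concludes. All proofs are in the Appendix.

**Notation.** Vectors in $\mathbb R^{n+1}$ are indexed by $0,\dots,n$, the unit vectors are $\mathbf b_0,\dots,\mathbf b_n$, and $\mathbf U\mathbf v=(v_1,\dots,v_n,0)^T$. The norm $\|\cdot\|$ and all distances are those of the maximum norm. We write $\lfloor x\rceil^a=|x|^a\operatorname{sign}x$ and $\operatorname{sat}_S(x)=\max\{-S,\min\{x,S\}\}$. The indicator of a condition is $\mathbb 1[\cdot]$. For a scalar $v$, $\Pi(v)$ is the closed interval between $0$ and $v$. For a vector, $\Pi(\mathbf v)=\prod_i\Pi(v_i)$. Since each point of $\Pi(v)$ is $v$ times a number in $[0,1]$,

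$$\operatorname{dist}(\mathbf u,\Pi(\mathbf w))\le\operatorname{dist}(\mathbf u,\Pi(\mathbf v))+\operatorname{dist}(\mathbf v,\Pi(\mathbf w)).\tag{1}$$

## 2. Problem statement and Main Result

### 2.1. Problem statement and preliminaries

Let $n\ge1$. The class $\mathcal Y_L^{(n+1)}$ consists of the signals $y:[0,\infty)\to\mathbb R$ whose $n$-th derivative is Lipschitz with constant $L$. The measurement is $y+\nu$, where $\nu$ is measurable and $|\nu|\le N$. The number $N$ is not used in the design. As in [1], a differentiator is a system

$$\dot{\mathbf z}=\mathbf U\mathbf z-\mathbf h(x,t),\qquad x=z_0-y-\nu,\tag{2}$$

with *correction functions* $\mathbf h=(h_0,\dots,h_n)^T$. The errors $e_i=z_i-y^{(i)}$ satisfy

$$\dot{\mathbf e}=\mathbf U\mathbf e-\mathbf h(e_0-\nu,t)+\mathbf b_nd,\qquad d=-y^{(n+1)},\quad |d|\le L.\tag{3}$$

Solutions are understood in Filippov's sense [16], with $\mathbf h$ regularized in its first argument. Our upper bounds hold for every solution.

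The following definitions concern $N=0$ and all $y\in\mathcal Y_L^{(n+1)}$. The number $T_c$ is a *UBST* if all solutions starting at $t=0$ vanish on $[T_c,\infty)$. The origin is *uniformly Lyapunov stable* if for each $\epsilon>0$ there is $\delta>0$ such that $\|\mathbf e(t_0)\|\le\delta$ implies $\|\mathbf e(t)\|\le\epsilon$ whenever $t\ge t_0\ge0$. The *peak factor* is the infimum of the numbers $A$ such that all solutions satisfy $\|\mathbf e(t)\|\le A\|\mathbf e(0)\|$ for all $t\ge0$. It lies in $[1,\infty]$.

**Problem 1** (Peaking-free predefined-time differentiation). Given $L\ge0$, $T_c>0$ and $\varepsilon>0$, find correction functions with bounded *TVG* such that $T_c$ is a *UBST*, the origin is uniformly Lyapunov stable, and the peak factor is at most $1+\varepsilon$.

### 2.2. Main results

The base is Levant's differentiator for a unit derivative bound:

$$\Phi=(\phi_0,\dots,\phi_n)^T,\qquad\phi_i(x)=l_i\lfloor x\rceil^{\frac{n-i}{n+1}}.$$

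We require the following property of its gains.

**(A1)** The solutions of $\dot{\mathbf e}\in\mathbf U\mathbf e-\Phi(e_0)+[-1,1]\mathbf b_n$ with $\|\mathbf e(0)\|\le1$ are uniformly bounded and vanish from a common time $T_1$ on.

For every $n$ there are gains $l_0,\dots,l_n$ satisfying (A1) [2, 3, 4].

The redesign has two parameters, $\lambda\ge2\beta$ and $M\ge1$, where $\beta:=2n+2$. It is built in three steps.

First, for $k\in\mathbb Z$ put $\tau_k=\lambda^k$ and $S_k=\tau_k^{n+1}$. We call $[\tau_k,\tau_{k+1})$ *round* $k$. Its *stage* $j$, for $j=0,\dots,n$, is the interval $I_{k,j}=[(2j+1)\tau_k,(2j+2)\tau_k)$. Define the threshold

$$S(t)=S_k\quad\text{for }\beta\tau_{k-1}\le t<\beta\tau_k.$$

Second, introduce the Newton polynomials $q_j(s)=\frac1{j!}\prod_{l=1}^j(s-2l)$ and the *TVG*

$$\kappa_{ij}(t)=\begin{cases}\min\{1,\tau_k\}^j\,\tau_k^{-i}\,q_j^{(i)}(t/\tau_k)&\text{if }t\in I_{k,j}\text{ for some }k,\\0&\text{otherwise.}\end{cases}\tag{4}$$

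Third, let $\chi(r)=\min\{1,\max\{0,r-1\}\}$ and

$$\psi_j(x)=M^{n+1-j}\max\{1,|x|\}^{n+2-j}\operatorname{sign}x.$$

For $t>0$, the redesigned correction functions are

$$\bar h_i(x,t)=\phi_i\big(\operatorname{sat}_{S(t)}(x)\big)+\chi\!\left(\frac{|x|}{S(t)}\right)\sum_{j=i}^n\kappa_{ij}(t)\psi_j(x).\tag{5}$$

Their values at $t=0$ are immaterial. They equal the base functions when $|x|\le S(t)$, and their only discontinuity in $x$ is that of $\phi_n$ at zero.

**Theorem 1.** *Let $n\ge1$ and let $l_0,\dots,l_n$ satisfy (A1). There are constants $\lambda$ and $C_*$, depending only on these data, with the following property. Given $L\ge0$, $T_c>0$ and $\varepsilon>0$, choose $\Lambda>0$ with $\Lambda\ge L$ and set*

$$\mathbf h(x,t)=\Lambda\bar{\mathbf h}(x/\Lambda,t),\qquad M\ge\left(\frac{C_*}{\min\{1,T_c,\varepsilon\}}\right)^{n+1}.$$

*Then $|\kappa_{ij}(t)|\le C_*$ for all $t$. For all $y\in\mathcal Y_L^{(n+1)}$, $N\ge0$ and $\mathbf e(0)\in\mathbb R^{n+1}$, the solutions of (3) exist on $[0,\infty)$ and satisfy:*

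*(i) (Predefined time.) If $N=0$, the origin is uniformly Lyapunov stable, and*

$$\mathbf e(t)=0\quad\text{for all }t\ge\min\Big\{T_c,\ \frac{C_*\|\mathbf e(0)\|}{\Lambda M}\Big\}.$$

*(ii) (No peaking.) With $\gamma(r)=M^{n+2}\max\{r^{1/(n+1)},r^{n+3}\}$,*

$$\operatorname{dist}\big(\mathbf e(t),\Pi(\mathbf e(0))\big)\le\varepsilon\max\{\|\mathbf e(0)\|,\ \Lambda\gamma(N/\Lambda)\}\quad\text{for all }t\ge0.\tag{6}$$

*In particular, for $N=0$ we have $|e_i(t)|\le|e_i(0)|+\varepsilon\|\mathbf e(0)\|$, and the peak factor is at most $1+\varepsilon$.*

*(iii) (Accuracy.) For all $t\ge T_c$ and $i=0,\dots,n$,*

$$|e_i(t)|\le C_*\max\big\{Nt^{-i},\ \Lambda^{\frac i{n+1}}N^{1-\frac i{n+1}}\big\}.$$

*Proof.* See Appendix C. ∎

Estimate (6) also limits overshoot through zero. Without noise, no component passes zero by more than $\varepsilon\|\mathbf e(0)\|$. It also gives a peak factor of at most $1+\sqrt{n+1}\,\varepsilon$ in the Euclidean norm.

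The next result shows that correction functions which are regular at the starting time cannot solve Problem 1 when $L>0$, however large $\varepsilon$ is.

**Proposition 1.** *Let $n\ge1$, $N=0$, and let $\mathbf h$ be measurable and locally bounded on $\mathbb R\times[0,t_1)$ for some $t_1>0$.*

*(i) Suppose that $L>0$ and that the finite limits $\mathbf h^\pm=\lim_{(x,t)\to(0^\pm,0^+)}\mathbf h(x,t)$ exist. Then the peak factor is infinite.*

*(ii) Suppose that $p>0$ and that $h_i(x,t)\,x^{-1-(i+1)p}\to\eta_i\in\mathbb R$ as $(x,t)\to(+\infty,0^+)$ for all $i$, with $\eta_n\ne0$. Then there is $c'>0$ such that, for $y=0$ and $\mathbf e(0)=R\mathbf b_0$ with $R$ large,*

$$\sup_t|e_n(t)|\ge c'R^{1+np}.$$

*Proof.* See Appendix C.1. ∎

Two further limits apply to Theorem 1. The second is an instance of a standard indistinguishability argument; sharp lower bounds of this kind are given in [11, Section 4].

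**Proposition 2.** *(i) If $h_0$ is bounded on $[-1,1]\times[0,\infty)$, then (6) cannot hold for all initial errors with $\varepsilon=0$.*

*(ii) Let $L>0$, $N>0$, $t>0$ and $0\le i\le n$. For every causal differentiator there are $y\in\mathcal Y_L^{(n+1)}$ and $|\nu|\le N$ for which the error in $y^{(i)}(t)$ is at least $\max\{Nt^{-i},L^{\frac i{n+1}}N^{1-\frac i{n+1}}\}$.*

*Proof.* See Appendix C.1. ∎

Hence, for $\Lambda=L>0$, Theorem 1(iii) is optimal up to the factor $C_*$. This factor does not depend on $T_c$ or $\varepsilon$.

**Remark 1.** The peak bound compares $\mathbf e(t)$ with the error at the time the algorithm is started. For a perturbation of the state at a later time, we assert only uniform Lyapunov stability. Decreasing $T_c$ or $\varepsilon$ increases $M$, and with it the functions $\psi_j$ and the transient noise gain $\gamma$.

**Remark 2.** The accumulation of switching times can be avoided on a bounded set of initial errors. Fix $R,\delta_0>0$ and set $\mathbf h=0$ for $t<\tau_{k_0}$. If $k_0$ is sufficiently negative, then for $\|\mathbf e(0)\|\le R$ statement (iii) still holds, and with it noise-free exactness from $T_c$ on. Estimate (6) holds with $2\varepsilon$ in place of $\varepsilon$ and $\max\{\|\mathbf e(0)\|,\delta_0\}$ in place of $\|\mathbf e(0)\|$. Indeed, the error changes by $O(\tau_{k_0}(1+\|\mathbf e(0)\|))$ before $\tau_{k_0}$, so the inductions in Lemmas 4 and 5 can start at $k_0$.

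## 3. Examples and comparisons

The comparisons below are analytical. The constants in Theorem 1 are conservative and are not evaluated numerically.

**Example 1.** Let $n=1$, $\Lambda=1$ and $\tau=\tau_k\le1$. Apart from the cutoff $\chi$, the terms added to the saturated base in round $k$ are

$$\begin{pmatrix}1\\0\end{pmatrix}M^2\max\{1,|x|\}^3\operatorname{sign}x\ \text{ on }[\tau,2\tau),\qquad\begin{pmatrix}t-2\tau\\1\end{pmatrix}M\max\{1,|x|\}^2\operatorname{sign}x\ \text{ on }[3\tau,4\tau).$$

The first term removes the offset without changing the estimated slope. The second rotates the estimated line about its value at time $2\tau$.

If the first stage does not finish, the second mistakes the remaining offset for a slope error. This is the source of peaking. However, the second stage is weaker by a factor $M$ and by one power of $|x|$. The smaller power makes these wrong corrections summable over all rounds, and the factor $M$ makes their sum $O(\|\mathbf e(0)\|/M)$.

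**Example 2.** The redesign of [1] has $h_i(x,t)=\kappa(t)^{i+1}f_i(x)$ before $T_c$, with $\kappa$ continuous at $t=0$. For each base in [1, Table 1], the functions $f_i$ have finite one-sided limits at zero. Proposition 1(i) therefore gives an infinite peak factor for $L>0$, whatever the tuning.

For the first-order fixed-time base in row (iii) of that table, $f_0$ and $f_1$ grow like $x^{3/2}$ and $x^2$. By Proposition 1(ii), an initial offset $R$ produces a peak of at least $c'R^{3/2}$. For Moreno's differentiator [8] of order $n$, with homogeneity degree $d_\infty\in(0,1/n)$ at infinity, we have $p=d_\infty/(1-nd_\infty)$. Its peak is at least $c'R^{1/(1-nd_\infty)}$.

From the same initial error, Theorem 1 gives $|e_i(t)|\le\varepsilon R$ for all $i\ge1$, $t\ge0$ and $R>0$.

## 4. Conclusion

An arbitrary deadline, exactness, bounded gains and a peak factor arbitrarily close to one can be achieved together, at every order, with $n+1$ states. For $L>0$, the same design has order-optimal noise accuracy after the deadline. Correction functions with finite one-sided limits at the starting point cannot achieve any finite peak factor in that case.

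Two questions remain open here: the smallest corrections compatible with a given peak factor, and a discretization that preserves (6).

## Appendix A. On the base differentiator

Dividing $\mathbf e$, $d$ and $\nu$ by $\Lambda$ reduces Theorem 1 to $\Lambda=1$ and $|d|\le1$. We assume this until Appendix C.1. Constants denoted by $C$ depend only on $n,l_0,\dots,l_n$ and may change from line to line. Put

$$|\mathbf e|_h=\max_i|e_i|^{1/(n+1-i)},\qquad\rho=N^{1/(n+1)}.$$

The following lemma is Levant's homogeneity argument [3], in the form we need.

**Lemma 1.** *There is $c\ge1$ with the following property. Let $\dot{\mathbf e}\in\mathbf U\mathbf e-\Phi(e_0-\nu)+[-1,1]\mathbf b_n$, and let $R>0$ satisfy $R\ge\max\{\rho,|\mathbf e(t_0)|_h\}$. Then $|\mathbf e(t)|_h\le cR$ for $t\ge t_0$, and $|\mathbf e(t)|_h\le c\rho$ for $t\ge t_0+cR$.*

*Proof.* The inclusion has at most linear growth. Hence its solutions with $|\mathbf e(0)|_h\le1$ and $\rho\le1$ satisfy $|\mathbf e|_h\le c_1$ on $[0,T_1]$, for some $c_1\ge1$.

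Any sequence of such solutions with $N\to0$ has a subsequence converging uniformly to a noise-free solution, by upper semicontinuity [16, §§7–8]. By (A1), there is therefore $\vartheta\in(0,1]$ such that $|\mathbf e(T_1)|_h\le1/2$ whenever $\rho\le\vartheta$.

The inclusion is invariant under $(t,e_i,\nu)\mapsto(rt,r^{n+1-i}e_i,r^{n+1}\nu)$. So, for $r>0$ with $r\ge\rho/\vartheta$, a solution with $|\mathbf e|_h\le r$ satisfies $|\mathbf e|_h\le c_1r$ during the next $T_1r$ time units, and $|\mathbf e|_h\le r/2$ at their end.

Apply this successively with $r=\max\{2^{-m}R,\rho\}/\vartheta$, $m=0,1,\dots$. The steps with $r>\rho/\vartheta$ take at most $2T_1R/\vartheta$ in total. If $\rho=0$, the error is then zero, and it stays zero by the first bound with $R\to0$. Take $c=\max\{c_1,2T_1\}/\vartheta$. ∎

## Appendix B. Newton coordinates

Fix a round and write $\tau=\tau_k$, $S=S_k$ and $\mathbf D_\tau=\operatorname{diag}(1,\tau,\dots,\tau^n)$. The matrix $\mathbf Q(s)=[q_j^{(i)}(s)]_{i,j=0}^n$ is upper triangular with unit diagonal, and $\mathbf Q'=\mathbf U\mathbf Q$. Both $\mathbf Q$ and $\mathbf Q^{-1}$ are bounded on $[1,\beta]$. Define $\boldsymbol\xi$ by

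$$\mathbf D_\tau\mathbf e(\tau s)=\mathbf Q(s)\boldsymbol\xi(s),\qquad1\le s\le\beta.$$

Put $G_j=\tau\min\{1,\tau\}^j$. Since $|\phi_i(\operatorname{sat}_Sx)|\le C\tau^{n-i}$ and $|d|\le1$, equations (3)–(5) give in stage $j$

$$\boldsymbol\xi'=-v\,\mathbf b_j+\boldsymbol\pi,\qquad v=G_j\,\chi(|x|/S)\,\psi_j(x),\qquad\|\boldsymbol\pi\|\le CS.\tag{7}$$

Between stages, the same equation holds with $v=0$. Moreover, $x=\sum_lq_l\xi_l-\nu$. Finally, put

$$X_j=\max_{l\ge j}\tau^l|e_l(\tau)|,\qquad X_{n+1}=0.$$

By triangularity, $|\xi_j(1)|\le CX_j$.

**Lemma 2.** *There are $C_0,K\ge1$, independent of $\lambda$, $M$ and $k$, such that the following holds.*

*(a) Every solution given at time $\tau$ extends to $\beta\tau$, and $\|\mathbf D_\tau\mathbf e(t)\|\le C_0(X_0+S+N)$ on $[\tau,\beta\tau]$.*

*(b) Suppose that $S\le r_{-1}\le r_0\le\dots\le r_n$ and*

$$G_j\psi_j(r_j)\ge K(X_j+S),\qquad j=0,\dots,n.\tag{8}$$

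*Then $\|\mathbf D_\tau\mathbf e(\beta\tau)\|\le C_0(N+r_n)$. With $R_j=C_0(N+r_{j-1})$, we also have, for all $s\in[1,\beta]$,*

$$\operatorname{dist}\big(\xi_j(s),\Pi(\xi_j(1))\big)\le C_0(X_{j+1}+S)+\min\{R_j,\ G_j\psi_j(R_j)\}.\tag{9}$$

*Proof.* Let

$$A_j=X_{j+1}+S,\qquad B_j=N+S+\max_{l<j}|\xi_l(2l+2)|,$$

where an empty maximum is zero. By (7), each $\xi_l$ changes by at most $CS$ outside stage $l$. In stage $j$, that is, for $2j+1\le s\le2j+2$, define

$$\omega(s)=\xi_j(s)+\sum_{l>j}\xi_l(1)\frac{q_l(s)}{q_j(s)}.$$

Each quotient is a polynomial vanishing at $s=2j+2$, so $\omega(2j+2)=\xi_j(2j+2)$. Also,

$$x-q_j\omega=\sum_{l<j}q_l\xi_l+\sum_{l>j}q_l\,(\xi_l-\xi_l(1))-\nu.$$

Consequently there is a constant $b\ge1$ such that, in stage $j$,

$$b^{-1}\le q_j\le b,\qquad|x-q_j\omega|\le bB_j,\qquad|\omega'+v|\le bA_j,$$

$$|\omega-\xi_j|\le bA_j,\qquad|\omega(2j+1)|\le b(X_j+S).$$

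*Motion in the wrong direction.* If $v\omega<0$, then $x$ and $q_j\omega$ have opposite signs. Both are then at most $bB_j$ in modulus. Thus, almost everywhere on $\{\omega\ne0\}$,

$$|\omega|'\le bA_j+G_j\psi_j(bB_j)\,\mathbb 1[|\omega|\le b^2B_j].$$

Let $E(s)=\operatorname{dist}(\omega(s),\Pi(\omega(2j+1)))$. Then $E\le|\omega|$, and $E'=|\omega|'$ almost everywhere on $\{E>0\}$. The stage has length one, so

$$E\le bA_j+\min\{b^2B_j,\ G_j\psi_j(bB_j)\}.$$

Returning to $\xi_j$ and adding its drift outside the stage, we obtain on $[1,\beta]$

$$\operatorname{dist}\big(\xi_j(s),\Pi(\xi_j(1))\big)\le CA_j+\min\{b^2B_j,\ G_j\psi_j(bB_j)\}.\tag{10}$$

In particular, $B_{j+1}\le C(X_0+B_j)$, while $B_0=N+S$. These bounds hold stage by stage for as long as the solution exists. They exclude finite escape and prove (a).

*Motion in the right direction.* Take $K=2b$ and assume (8). If $|\omega|>b(bB_j+2r_j)$, then $x\omega>0$ and $|x|>2r_j\ge2S$. Hence $\chi=1$, and

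$$|\omega|'\le-G_j\psi_j(r_j)+bA_j\le-b(X_j+S).$$

Since $|\omega(2j+1)|\le b(X_j+S)$, the set $\{|\omega|\le b(bB_j+2r_j)\}$ is reached during the stage and is not left before its end. Therefore $B_{j+1}\le C(B_j+r_j)$. By induction, $B_j\le C(N+r_{j-1})$ for $j=0,\dots,n+1$. The case $j=n+1$ gives the bound at $\beta\tau$, and (10) gives (9). ∎

We now fix

$$\lambda=\max\{2\beta,\ 4cC_0\}.$$

From here on, constants may depend on this $\lambda$.

On the rest of the round, $[\beta\tau,\lambda\tau]$, only the saturated base acts. There $\dot{\mathbf e}-\mathbf U\mathbf e$ has $i$-th component at most $C\tau^{n-i}$ in modulus. Variation of constants gives

$$\|\mathbf D_\tau\mathbf e(t)\|\le C\big(\|\mathbf D_\tau\mathbf e(\beta\tau)\|+S\big),\tag{11}$$

and, if $\tau\le1$,

$$\|\mathbf e(t)-\mathbf e(\beta\tau)\|\le C\tau\big(\|\mathbf e(\beta\tau)\|+1\big).\tag{12}$$

After one successful round, the added corrections never act again.

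**Lemma 3.** *Suppose that $N\le S_k$ and that (8) holds in round $k$ with all $r_j=S_k$. Then $|\mathbf e(t)|_h\le\tau_{k+1}/2$ for $t\ge\beta\tau_k$, and $|\mathbf e(t)|_h\le c\rho$ for $t\ge\tau_{k+1}$.*

*Proof.* Lemma 2 gives $|\mathbf e(\beta\tau_k)|_h\le R:=2C_0\tau_k$. We have $\rho\le R$ and $cR\le\tau_{k+1}/2$.

For $t\ge\beta\tau_k$, as long as $|e_0|\le S_{k+1}/2$, we have $|x|\le S_{k+1}\le S(t)$ and hence $\mathbf h=\Phi$. During that time Lemma 1 gives $|e_0|\le(cR)^{n+1}\le S_{k+1}/4$. By continuity, $\mathbf h=\Phi$ for all later times. Both claims follow from Lemma 1, because $\beta\tau_k+cR\le\tau_{k+1}$. ∎

## Appendix C. Proof of the main result

We first show that the influence of the initial error disappears by a time of order $M^{-1/(n+1)}$. We then add up the wrong corrections of all earlier rounds. "Sufficiently large $M$" always means larger than a constant depending only on $n,l_0,\dots,l_n$.

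The gains (4) vanish for $i>j$, and $\min\{1,\tau\}^j\tau^{-i}\le1$ for $i\le j$. They are therefore bounded by a constant depending only on $n$. It follows that $\mathbf h$ is bounded on bounded sets of $x$, uniformly in $t$. Local solutions exist [16, §7], and they extend to $[0,\infty)$ by Lemma 2(a) and (11).

**Lemma 4.** *For sufficiently large $M$ there is an integer $k_*$, independent of $N$ and of the solution, such that $\tau_*:=\tau_{k_*}\le1$ and $C^{-1}\le M\tau_*^{n+1}\le C$. Every solution starting at $t=0$ satisfies, for $t\ge\tau_*$,*

$$|e_i(t)|\le C\Big(Nt^{-i}+\rho^{n+1-i}+\tau_*^{n+1-i}\,\mathbb 1[t<\lambda\tau_*]\Big).\tag{13}$$

*Proof.* Put

$$w_k=\frac{K\big(\|\mathbf D_{\tau_k}\mathbf e(\tau_k)\|+S_k\big)}{MS_k}.$$

In round $k$, take all $r_j$ equal to $r$, where $r=S_k$ if $w_k\le1$ and $r=\max\{1,S_k\}\sqrt{w_k}$ otherwise. We have $\psi_j(r)\ge M\max\{1,r\}^2$ and $G_j\ge\min\{1,S_k\}$. Hence $G_j\psi_j(r)\ge MS_k\max\{1,w_k\}$, which gives (8).

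Lemma 2(b) and (11) yield $\|\mathbf D_{\tau_{k+1}}\mathbf e(\tau_{k+1})\|\le C(N+r)$. Therefore, for a constant $C_1\ge1$,

$$w_{k+1}\le\max\big\{g_{k+1},\ a_k\sqrt{w_k}\,\mathbb 1[w_k>1]\big\},\tag{14}$$

where

$$g_{k+1}=\frac{C_1}M\Big(1+\frac N{S_k}\Big),\qquad a_k=\frac{C_1}M\max\{1,S_k^{-1}\}.$$

Let $\Gamma=\lambda^{n+1}$ and $F_k=\max\{g_k,\Gamma^4a_k^2\}$. Then $g_k\le\Gamma g_{k+1}$, $a_k\le\Gamma a_{k+1}$ and $F_k\le\Gamma^2F_{k+1}$.

We claim that $w_k\le F_k$ for all $k$. As $k\to-\infty$, continuity of $\mathbf e$ at zero gives $w_k=O(S_k^{-1})$, whereas $F_k$ grows at least like $S_k^{-2}$. So the claim holds for all sufficiently negative $k$. If it holds for $k$, then

$$a_k\sqrt{w_k}\le\Gamma^2a_{k+1}\sqrt{F_{k+1}}\le F_{k+1},$$

and (14) gives it for $k+1$.

Assume $M\ge C_1\Gamma^4$, and let $k_*$ be the least integer with $MS_{k_*-1}\ge C_1\Gamma^2$. Then $C_1\Gamma^3\le MS_{k_*}<C_1\Gamma^4$, which gives the assertions about $\tau_*$.

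For $k\ge k_*-1$ we have $a_k\le\Gamma^{-2}$. If $w_k>1$ for such a $k$, the claim forces $w_k\le g_k$, and so $a_k\sqrt{w_k}\le\Gamma^{-2}g_k\le g_{k+1}$. Thus (14) shows that $w_k\le g_k$ for all $k\ge k_*$. With Lemma 2(a) and (11), this gives

$$|e_i(t)|\le C\big(N+t^{n+1}\big)t^{-i},\qquad t\ge\tau_*.\tag{15}$$

Let $\ell$ be the least integer with $\ell\ge k_*$ and $S_\ell\ge N$. Then $w_\ell\le g_\ell\le C_1(1+\Gamma)/M\le1$. Lemma 3 applies to round $\ell$ and proves (13) for $t\ge\tau_{\ell+1}$. For $t<\tau_{\ell+1}$, either $\ell=k_*$ and $t<\lambda\tau_*$, or $\tau_{\ell-1}<\rho$ and $t<\lambda^2\rho$. In both cases (15) implies (13). ∎

For $\delta>0$, let $k_\delta$ be the least integer with $M\tau_{k_\delta}\ge3K\delta$, and put $m=\min\{k_\delta,k_*\}$. For sufficiently large $M$,

$$\tau_m\le\tau_*\le1,\qquad\tau_m\le3K\lambda\delta/M\le\delta.\tag{16}$$

**Lemma 5.** *Let $M$ be sufficiently large, and let $\delta>0$ satisfy $\delta\ge\gamma(N)$. If $k_0\le m$ and $\|\mathbf e(\tau_{k_0})\|\le3\delta/2$, then*

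$$\operatorname{dist}\big(\mathbf e(t),\Pi(\mathbf e(\tau_{k_0}))\big)\le CM^{-1/(n+1)}\delta\le\delta/2\tag{17}$$

*for $\tau_{k_0}\le t\le\tau_{m+1}$. If $m=k_\delta$, then (17) holds for all $t\ge\tau_{k_0}$, and $|\mathbf e(t)|_h\le c\rho$ for $t\ge\tau_{m+1}$.*

*Proof.* *Step 1: choice of the levels $r_j$.* Consider a round $k\le m$ with $\|\mathbf e(\tau)\|\le2\delta$, where $\tau=\tau_k$. By (16), $\tau\le\min\{1,\delta\}$. Therefore

$$G_j=\tau^{j+1},\qquad X_j+S\le3\delta\tau^j,\qquad X_{j+1}+S\le(2\delta+1)\tau^{j+1}.$$

For $j=-1,0,\dots,n$, define

$$\theta_j=\frac{3K\delta}{M^{n+1-j}\tau},\qquad r_j=\begin{cases}S&\text{if }\theta_j\le1,\\\theta_j^{1/(n+2-j)}&\text{if }\theta_j>1.\end{cases}$$

The $r_j$ are nondecreasing in $j$ and at least $S$. For $j\ge0$,

$$G_j\psi_j(r_j)=\tau^{j+1}M^{n+1-j}\max\{1,\theta_j\}\ge3K\delta\tau^j,$$

so (8) holds.

We also have $N\le r_{-1}$. If $\theta_{-1}\le1$, then $\tau\ge\delta M^{-n-2}\ge\rho$, so $N\le S$. If $\theta_{-1}>1$, then $r_{-1}^{n+3}=\theta_{-1}\ge\delta M^{-n-2}\ge N^{n+3}$. Consequently $R_j\le2C_0r_{j-1}$ in (9).

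*Step 2: one round.* If $\theta_{j-1}\le1$, then $\tau^{-j}R_j\le C\tau$. If $\theta_{j-1}>1$, then

$$\tau^{-j}G_j\psi_j(R_j)\le C\tau M^{n+1-j}r_{j-1}^{\,n+2-j}=C\tau M^{n+1-j}\frac{\theta_{j-1}}{r_{j-1}}=\frac{3KC\delta}{Mr_{j-1}}.$$

Put

$$\sigma_k=\sum_{j=-1}^{n-1}\frac{\mathbb 1[\theta_j>1]}{r_j}\le n+1,\qquad\Delta_k=\tau_k\delta+\tau_k+\frac{\delta\sigma_k}M\le C\delta.$$

Let $\tilde{\mathbf e}(t)=\mathbf D_\tau^{-1}\boldsymbol\xi(t/\tau)$. Dividing (9) by $\tau^j$ gives

$$\operatorname{dist}\big(\tilde{\mathbf e}(t),\Pi(\tilde{\mathbf e}(\tau))\big)\le C\Delta_k\quad\text{on }[\tau,\beta\tau].$$

Since $|\xi_j(1)|\le CX_j$, we have $\|\tilde{\mathbf e}(\tau)\|\le C\delta$, and hence $\|\tilde{\mathbf e}(t)\|\le C\delta$ on this interval.

Now $\mathbf e=\mathbf D_\tau^{-1}\mathbf Q\mathbf D_\tau\tilde{\mathbf e}$. This matrix is upper triangular with unit diagonal, and its other entries are $O(\tau)$. Hence $\|\mathbf e-\tilde{\mathbf e}\|\le C\tau\delta$. Using (1) and (12), we conclude that

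$$\operatorname{dist}\big(\mathbf e(t),\Pi(\mathbf e(\tau_k))\big)\le C\Delta_k\quad\text{for }\tau_k\le t\le\tau_{k+1}.\tag{18}$$

*Step 3: summation.* Each $\theta_j$ is divided by $\lambda$ from one round to the next. Thus

$$\sum_{k\le m}\sigma_k\le\frac{n+1}{1-\lambda^{-1/(n+3)}}.$$

By (16) and Lemma 4,

$$\sum_{k\le m}\Delta_k\le C\big(\tau_m\delta+\tau_m+\delta/M\big)\le CM^{-1/(n+1)}\delta.$$

For sufficiently large $M$, the right-hand sides of (18) therefore add up to at most $\delta/2$. Induction from $k_0$, using (1), shows that $\|\mathbf e(\tau_k)\|\le2\delta$ for $k_0\le k\le m$, and that (17) holds up to $\tau_{m+1}$.

If $m=k_\delta$, then all $\theta_j\le1$ in round $m$. So all $r_j=S_m$, and $N\le S_m$. Lemma 3 gives the last assertion of the lemma. It also gives $\|\mathbf e(t)\|\le C\tau_m\le C\delta/M$ for $t\ge\beta\tau_m$. Since $0\in\Pi(\mathbf e(\tau_{k_0}))$, estimate (17) holds for all later times. ∎

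**Proof of Theorem 1.** Boundedness of the gains and existence of solutions were shown above. Take $C_*$ large enough that $M$ meets the requirements of Lemmas 4 and 5, that $\lambda\tau_*\le C_*M^{-1/(n+1)}$, and that $C_*$ dominates the constants below. By the choice of $M$, we have $C_*M^{-1/(n+1)}\le\min\{T_c,\varepsilon\}$.

*Statement (iii)* follows from (13), because $T_c\ge\lambda\tau_*$.

*Statement (ii).* Let $\delta>0$ satisfy $\delta\ge\max\{\|\mathbf e(0)\|,\gamma(N)\}$. Lemma 5 applies for all sufficiently negative $k_0$. Letting $k_0\to-\infty$ gives

$$\operatorname{dist}\big(\mathbf e(t),\Pi(\mathbf e(0))\big)\le CM^{-1/(n+1)}\delta\tag{19}$$

for $t\le\tau_{m+1}$, and for all $t$ if $m=k_\delta$.

Otherwise $m=k_*$, and $\tau_*\le C\delta/M$ by (16). We also have $\tau_*^{-n}\le CM$ and $\max\{\rho,N\}\le\delta M^{-n-2}$. So (13) gives, for $t\ge\tau_*$,

$$\|\mathbf e(t)\|\le C\big(N\tau_*^{-n}+\max\{\rho,N\}+\tau_*\big)\le C\delta/M.$$

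Thus (19) holds for all $t$ in this case too. Taking the infimum over $\delta$ proves (6).

*Statement (i).* Let $N=0$. If $\mathbf e(0)=0$, then $\mathbf e\equiv0$ by (6). Otherwise take $\delta=\|\mathbf e(0)\|$. The error vanishes from $\lambda\tau_m$ on, by Lemma 4 if $m=k_*$ and by Lemma 5 if $m=k_\delta$. The settling time bound follows from (16).

For uniform stability, fix $\epsilon>0$ and choose $\delta\le\epsilon/2$ so small that $m=k_\delta$. The right-hand side of (3) is bounded on $\{\|\mathbf e\|\le2\delta\}$, uniformly in $t$ and $y$. Hence there is $k_0\le m$ such that, for $t_0\le\tau_{k_0}$, the condition $\|\mathbf e(t_0)\|\le\delta$ implies $\|\mathbf e\|\le3\delta/2$ on $[t_0,\tau_{k_0}]$. Lemma 5 then gives $\|\mathbf e(t)\|\le2\delta\le\epsilon$ for all later $t$.

For $t_0\ge\tau_{k_0}$, choose $R>0$ with $cR<\min\{\epsilon,\tau_{k_0}\}$, and let $\|\mathbf e(t_0)\|\le R^{n+1}$. As long as $|e_0|\le S_{k_0}$ we have $\mathbf h=\Phi$, and Lemma 1 gives $|\mathbf e|_h\le cR<\tau_{k_0}$. By continuity this holds for all $t\ge t_0$, so $\|\mathbf e(t)\|\le\epsilon$. The radius $\min\{\delta,R^{n+1}\}$ therefore works for every $t_0\ge0$. ∎

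### C.1. Proof of the propositions

**Proof of Proposition 1.** (i) Suppose that $\|\mathbf e(t)\|\le A\|\mathbf e(0)\|$ for all solutions, with $A$ finite. Take $\mathbf e(0)=0$ and $d\equiv\pm L$. Local solutions exist and must vanish identically. So both $L\mathbf b_n$ and $-L\mathbf b_n$ belong to the Filippov set of $\mathbf h(\cdot,t)$ at $x=0$, for almost all small $t$.

As $t\to0^+$, these sets lie in arbitrarily small neighborhoods of the segment $[\mathbf h^-,\mathbf h^+]$. The segment therefore contains both points $\pm L\mathbf b_n$. Hence it lies on the line spanned by $\mathbf b_n$, and so $h_0^+=0$ and $|h_n^+|\ge L$.

Now take $d=0$ and $\mathbf e(0)=\delta\mathbf b_0$, and put $t_\delta=4A\delta/L$. On $[0,t_\delta]$, as long as $e_0>0$, we have $\dot{\mathbf e}=-\mathbf h^++o(1)$ uniformly as $\delta\to0^+$. In particular $e_0=\delta(1+o(1))$, so $e_0$ stays positive on the whole interval. For small $\delta$ it follows that $|e_n(t_\delta)|\ge Lt_\delta/2=2A\delta$, a contradiction.

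(ii) Put $\zeta_i(s)=R^{-1-ip}e_i(R^{-p}s)$ and $\zeta_{n+1}=0$. Then $\boldsymbol\zeta(0)=\mathbf b_0$. While $s\le1$ and $\|\boldsymbol\zeta-\mathbf b_0\|\le1/2$,

$$\zeta_i'=\zeta_{i+1}-(\eta_i+o(1))\,\zeta_0^{1+(i+1)p},$$

uniformly as $R\to\infty$. These derivatives are bounded independently of $R$, so both conditions hold on a fixed interval $[0,s_0]$. On it, $\zeta_n'$ has constant sign and is bounded away from zero. Thus $|\zeta_n(s_0)|\ge c'$ for some $c'>0$ independent of $R$, which is the claim. ∎

**Proof of Proposition 2.** (i) Take $N=0$ and $\mathbf e(0)=R\mathbf b_1$, with $R$ larger than the bound on $|h_0|$. Then $e_0(t)>0$ for small $t>0$, whereas $\Pi(e_0(0))=\{0\}$.

(ii) Let $y\in\mathcal Y_L^{(n+1)}$ satisfy $|y|\le N$ on $[0,t]$. With admissible noises, both $y$ and $-y$ produce the zero measurement on $[0,t]$. For one of them the error at time $t$ is at least $|y^{(i)}(t)|$.

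The choice $y(s)=N(s/t)^i$ gives $i!\,Nt^{-i}$. The choice

$$y(s)=\frac L{(n+1)!}\max\{0,s-t+r\}^{n+1},\qquad r=\Big(\frac{(n+1)!\,N}L\Big)^{1/(n+1)},$$

gives $Lr^{n+1-i}/(n+1-i)!$. This is at least $L^{\frac i{n+1}}N^{1-\frac i{n+1}}$, because $(k!)^{1/k}$ increases with $k$. ∎
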